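# Pearson Distortion of Riemannian Correlation Matrices for Manifold-valued Random Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian correlation of Soto, Wang, Huang and Chen compares two manifold-valued random objects by parallel transport between their Fréchet means. Applied to $k$ objects it produces a $k\times k$ matrix, which multivariate methods would treat as a matrix of Pearson correlations. This paper asks how far that treatment is justified. We define the Pearson distortion as the least factor by which the matrix must be divided to become a cross-correlation matrix of real random variables. It controls the negative spectrum and determines exactly how much shrinkage restores positive semidefiniteness. We prove that the worst-case distortion is $\log k+O(1)$ on spheres, uniformly in the dimension. On Kendall's space of planar shapes with $n+2\ge4$ landmarks it is $k^{1/2-1/(2n)+o(1)}$, and on $3\times3$ symmetric positive definite (SPD) matrices it is $k^{1/4+o(1)}$. For larger SPD matrices we give polynomial upper and lower bounds.

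## 1 Introduction

Correlations are rarely used one at a time. Principal component analysis, graphical models and regression start from a matrix of pairwise correlations, and they rely on its entries being inner products in one common space.

Soto et al. (2026) introduced a correlation for two random variables on a Riemannian manifold. It is symmetric, lies in $[-1,1]$, vanishes under independence, and does not depend on a footpoint. They applied it to the sphere, SPD matrices and Kendall's shape space. With several variables, however, each pair is compared along its own geodesic, and holonomy can make the resulting matrix indefinite. One might still hope that the matrix is always a bounded multiple of a Euclidean one. We show that it is not, and that the size of the discrepancy separates the sphere from the other two spaces.

We make three contributions:

1. we define the *Pearson distortion* of a Riemannian correlation matrix and relate it to shrinkage and to negative eigenvalues;
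2. we determine its worst case on spheres of every dimension, up to an absolute additive constant;
3. we determine its growth exponent on every planar shape space and on $3\times3$ SPD matrices, and bound the exponent for larger matrices.

## 2 Background

We fix the geometric notation and then review related work on correlation and on the matrix norm that we use.

### 2.1 Riemannian Geometry

Let $\mathcal M$ be a complete Riemannian manifold with injectivity radius $\operatorname{inj}\mathcal M$. If $d(p,q)<\operatorname{inj}\mathcal M$, then $\Gamma_p^q$ denotes parallel transport along the minimizing geodesic. We consider three families:

- the unit sphere $\mathbb S^d$;
- the manifold $\mathcal P_d$ of $d\times d$ SPD matrices with the affine-invariant metric;
- the space $\mathbb CP^n$ of planar shapes with $n+2$ landmarks (Kendall, 1984).

Their transport formulas are collected in Appendix A.

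### 2.2 Related Literature - Correlation

Pennec (2006) defined the covariance of one manifold-valued variable. Abuqrais and Pigoli (2024) treated two variables by mapping both to a chosen tangent space. Petersen and Müller (2019) used parallel transport to build covariance matrices for several univariate random densities. Their geometry is flat, so their matrices are positive semidefinite. For variables $X,Y$ with Fréchet means $\mu,\nu$ and Fréchet variances $\sigma_X^2,\sigma_Y^2$, Soto et al. (2026) define
$$
\mathcal R_{X,Y}=\frac{\mathbb E\langle\Gamma_\mu^\nu\log_\mu X,\ \log_\nu Y\rangle}{\sigma_X\sigma_Y}.
$$
Their results concern a single pair. Das and Snasel (2026) study the bias that holonomy causes in transported averages. Higham et al. (2016) repair indefinite correlation matrices by shrinking them toward a valid target.

### 2.3 Related Literature - Factorization Norms

For a real or complex matrix $A$, the factorization norm, often written $\gamma_2$, is
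$$
\gamma(A)=\min\Big\{\max_i\|x_i\|\,\max_j\|y_j\|:\ A_{ij}=\langle x_i,y_j\rangle\Big\}.
$$
It does not increase when we take submatrices, or multiply rows and columns by scalars of modulus at most one. For entrywise products, $\gamma(A\circ B)\le\gamma(A)\gamma(B)$. Write $\|\cdot\|_1$ for the trace norm and $D_a=\operatorname{diag}(\sqrt{a_i})$. Then
$$
\gamma(A)=\max_{a,b}\|D_aAD_b\|_1, \tag{1}
$$
where $a,b$ range over probability vectors. This is the dual form of the identification of $\gamma$ with the Schur multiplier norm (Paulsen, 2002, Ch. 8; Lee et al., 2008).

On $\mathbb S^2$ our problem leads to the kernel $\overline{(z-w)}/(z-w)$. Aleksandrov and Peller (2012) found its logarithmic order on lattices, and our lower bound uses their configuration. In fixed dimension $d$, the multiplier theorem of Conde-Alonso et al. (2023) yields an upper bound $C_d\log k$. Tian (2026) proves its weak-type endpoint, and González-Pérez et al. (2024) give dimension-free Schatten estimates for first-order Riesz kernels. Our spherical result gives the exact leading constant, with an additive error independent of $d$.

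For the signs of a *real* matrix of rank $n+1$, the exponent $1/2-1/(2n)$ is known from halfspace discrepancy (Alexander, 1990; Matoušek, 1995; Matoušek et al., 2020). Shape spaces require the phases of a *complex* matrix of rank $n+1$. We show that the exponent is unchanged, although the real dimension doubles. Goucha and Gouveia (2021) bound the dual norm of such phase matrices from below. The contrast that we find between $\mathcal P_2$ and $\mathcal P_3$ parallels the rigidity of multipliers on $SL_3(\mathbb R)$ found by Lafforgue and de la Salle (2011).

## 3 Pearson Distortion of Riemannian Correlation Matrices

Appendix B contains the proofs for Sections 3.1 and 3.2. Those for Section 3.3 are in Appendices C–E.

### 3.1 Riemannian Correlation Matrix

We work under the assumptions of Soto et al. (2026), imposed on every pair.

**Assumption 3.1.** Each of $X_1,\dots,X_k$ is nondegenerate and supported in a ball small enough to guarantee a unique Fréchet mean $\mu_i$. Moreover, $d(\mu_i,\mu_j)<\operatorname{inj}\mathcal M$ for all $i,j$.

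**Definition 3.2 (Riemannian correlation matrix).** The Riemannian correlation matrix of $X_1,\dots,X_k$ is $R=(\mathcal R_{X_i,X_j})_{i,j\le k}$. A *transport matrix* is a matrix
$$
M_{ij}=\langle\Gamma_{p_i}^{p_j}u_i,u_j\rangle,
$$
where $u_i\in T_{p_i}\mathcal M$ are unit vectors and $d(p_i,p_j)<\operatorname{inj}\mathcal M$.

The next proposition reduces our problem to geometry.

**Proposition 3.3.** Every transport matrix is a Riemannian correlation matrix. For each $k$, the supremum of $\gamma$ is the same over the two classes.

### 3.2 Pearson Distortion

**Definition 3.4 (Pearson distortion).** The Pearson distortion of $R$ is the least $c>0$ for which there are real random variables $A_1,\dots,A_k,B_1,\dots,B_k$ with
$$
R_{ij}=c\operatorname{Corr}(A_i,B_j)\qquad\text{for all }i,j.
$$
We write $\Lambda_k(\mathcal M)$ for its supremum over all $k\times k$ Riemannian correlation matrices on $\mathcal M$.

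Let $\operatorname{neg}(R)$ be the sum of the absolute values of the negative eigenvalues of $R$.

**Proposition 3.5.** The Pearson distortion equals $\gamma(R)$ and has the following properties:

1. $1\le\gamma(R)\le\sqrt k$, and $\gamma(R)=1$ exactly when $R$ is positive semidefinite (Range);
2. the largest $\alpha\in[0,1]$ such that $\alpha R+(1-\alpha)C$ is positive semidefinite for some Pearson correlation matrix $C$ is $2/(1+\gamma(R))$ (Shrinkage);
3. $\operatorname{neg}(R)\le k(\gamma(R)-1)/2$, and some list of $4k$ variables chosen with repetition from $X_1,\dots,X_k$ has a matrix $R'$ with $\operatorname{neg}(R')\ge k(\gamma(R)-4)/2$ (Negative spectrum).

### 3.3 Growth in the Number of Variables

All logarithms are natural. We begin with constant curvature.

**Theorem 3.6 (Sphere).** There is an absolute constant $C$ such that, for all $d\ge2$ and $k\ge1$,
$$
\log k-C\ \le\ \Lambda_k(\mathbb S^d)\ \le\ \log k+\tfrac32 .
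$$
The upper bound also holds on hyperbolic space of any dimension and on $\mathcal P_2$.

The space $\mathbb CP^1$ of triangle shapes is a round sphere, so Theorem 3.6 covers it. For the remaining spaces put
$$
\theta_n=\frac12-\frac1{2n}.
$$
Two lemmas supply the lower and upper bounds. The first is the factorization-norm form of the classical halfspace bound, and we prove it for completeness.

**Lemma 3.7 (Sign matrices).** For $n\ge2$ there is $c_n>0$ with the following property. For every $k$, there are $x_1,\dots,x_k\in\mathbb S^n$ with nonzero inner products and $\gamma\big((\operatorname{sign}\langle x_i,x_j\rangle)\big)\ge c_nk^{\theta_n}$.

For the second lemma, say that $\mathcal V\subset\mathbb C^L\setminus\{0\}$ has *dimension at most $n$* if the homogeneous polynomials of degree $e$ restrict to a space of functions on $\mathcal V$ of dimension $O((e+1)^n)$. This holds for the cone over any projective variety of dimension at most $n$. A matrix has *type $\mathcal V$* if its entries are $\ell_j(z_i)$, with $z_i\in\mathcal V$ and $\ell_j$ complex linear forms.

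**Lemma 3.8 (Homogeneous functions of low-rank matrices).** Fix sets $\mathcal V_1,\dots,\mathcal V_s$ of dimension at most $n$, where $n\ge1$, and split the coordinates of $\mathbb C^s$ into blocks. Let $F$ be a smooth function on the set of points with no zero block. Assume that $F$ is unchanged when any one block is multiplied by a positive number.

Then for every $\varepsilon>0$ there is $C$ such that
$$
\gamma\Big(\big(F(A^1_{ij},\dots,A^s_{ij})\big)_{i,j\le k}\Big)\le Ck^{\theta_n+\varepsilon}
$$
for all $k$ and all $k\times k$ matrices $A^t$ of type $\mathcal V_t$ for which the left side is defined.

**Theorem 3.9 (Kendall's shape space).** For $n\ge2$ and $\varepsilon>0$,
$$
c_n\,k^{\theta_n}\ \le\ \Lambda_k(\mathbb CP^n)\ \le\ C_{n,\varepsilon}\,k^{\theta_n+\varepsilon}.
$$

**Theorem 3.10 (SPD matrices).** For $d\ge3$ and $\varepsilon>0$,
$$
c_d\,k^{\theta_{d-1}}\ \le\ \Lambda_k(\mathcal P_d)\ \le\ C_{d,\varepsilon}\,k^{\theta_{\lfloor d^2/4\rfloor}+\varepsilon}.
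$$
In particular, $\Lambda_k(\mathcal P_3)=k^{1/4+o(1)}$.

*Remark 3.11 (Estimators).* The matrix of plug-in correlations is the Riemannian correlation matrix of the empirical distribution. The upper bounds therefore hold at every sample size, provided the data satisfy Assumption 3.1.

*Remark 3.12 (Concentrated means).* Suppose the means stay in a fixed compact set of diameter less than $\operatorname{inj}\mathcal M$. Then $M_{ij}$ is a smooth function on a compact set of pairs of unit tangent vectors. Embedding these vectors in a Euclidean space and expanding a smooth extension in a Fourier integral bounds $\gamma(M)$ independently of $k$. Growth thus requires means that spread out.

## 4 Examples

The following matrices are computed from the formulas in Appendix A.

### 4.1 Sphere

On $\mathbb S^2$, take means $e_1,e_2,e_3$ and directions $e_3,e_3,-e_2$. The transport matrix is
$$
\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix},
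$$
which has the eigenvalue $1-\sqrt2$. The first and third variables are uncorrelated, although each is perfectly correlated with the second. Theorem 3.6 limits how much such effects can accumulate. With $1000$ variables, the distortion is below $8.5$ on a sphere of any dimension.

### 4.2 Symmetric Positive Definite Matrices

Let $d\ge4$ be a power of two. Apply Lemma D.1 to the coordinate vectors and the columns of a $d\times d$ Hadamard matrix. Since that matrix has factorization norm $\sqrt d$, we obtain $\Lambda_{2d}(\mathcal P_d)\ge\sqrt d$. When the matrix size grows with $k$, the general bound $\sqrt k$ is therefore attained within a factor $\sqrt2$.

### 4.3 Kendall's Shape Space

Let $R$ be any symmetric $k\times k$ matrix with unit diagonal and entries in $[-1,1]$. Let $H$ be Hermitian with zero diagonal and $H_{ij}=\exp(\mathrm i\arccos R_{ij})$ for $i<j$. The matrix $I+H/k$ is positive definite, so it is the Gram matrix of unit vectors $z_i\in\mathbb C^k\subset\mathbb C^{k+1}$. Take every $u_i$ to be the last coordinate vector. Formula (6) gives $M=R$. With $k+2$ landmarks, the pairwise properties of the correlation are thus its only constraints.

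## 5 Discussion

For two variables, the Riemannian correlation has the same formal properties on all three manifolds. For many variables, its worst-case distortion is logarithmic for directions and triangle shapes, and is $k^{1/4+o(1)}$ for quadrilateral shapes and $3\times3$ SPD matrices. By Proposition 3.5, these rates also describe the negative spectrum per variable and the cost of shrinkage toward the best possible target.

We have not determined the exponent for $\mathcal P_d$ with $d\ge4$. For $d=4$, our bounds are $1/3$ and $3/8$. We also do not know whether the factors $k^\varepsilon$ can be removed.

## A Riemannian Geometry

### A.1 Sphere

For a positive kernel $\Delta(x,y)$ and unit tangent vectors $u$ at $x$ and $v$ at $y$, put
$$
I_\Delta=-\Delta\,\partial_u\partial_v\log\Delta .
$$
Suppose conformal maps of the two arguments, with factors $\lambda(x)$ and $\lambda'(y)$, multiply $\Delta$ by $\lambda(x)\lambda'(y)$. The mixed derivative annihilates $\log\lambda(x)+\log\lambda'(y)$. Hence $I_\Delta$ is unchanged once the image vectors are normalized.

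On $\mathbb S^d$ we use $\Delta=1-\langle x,y\rangle=\|x-y\|^2/2$. Then
$$
I_\Delta=\langle u,v\rangle+\frac{\langle u,y\rangle\langle x,v\rangle}{\Delta},
\qquad
\Delta\,I_\Delta=\langle u,v\rangle-\langle u\wedge x,\ v\wedge y\rangle . \tag{2}
$$
By the preceding observation, $I_\Delta$ is invariant under Möbius transformations.

Spherical transport is $\Gamma_p^qu=u-\langle u,q\rangle(p+q)/(1+\langle p,q\rangle)$. Every spherical transport matrix therefore has the form
$$
M_{ij}=I_\Delta(x_i,u_i;y_j,v_j),\qquad x_i\ne y_j, \tag{3}
$$
with $x_i=p_i$, $y_j=-p_j$ and $v_j=u_j$. Any matrix (3) has entries in $[-1,1]$, since each entry is an inner product of unit vectors after transport.

In the hyperboloid model of hyperbolic space, with $[p,q]=-p_0q_0+\langle p',q'\rangle$, transport gives
$$
[\Gamma_p^qu,v]=[u,v]+\frac{[u,q][p,v]}{1-[p,q]}.
$$
This is $I_\Delta$ for the kernel $1-[p,q]$. The maps $x=(1,p')/p_0$ and $y=(-1,q')/q_0$ into $\mathbb S^d$ are conformal with factors $1/p_0$ and $1/q_0$. They satisfy $1-\langle x,y\rangle=(1-[p,q])/(p_0q_0)$. Hence hyperbolic transport matrices also have the form (3).

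Finally, stereographic projection carries the kernel on $\mathbb S^2$ to $|z-w|^2/2$ on $\mathbb C$. For unit complex numbers $u,v$, differentiation gives
$$
I_\Delta=-\operatorname{Re}\Big(uv\,\frac{\overline{z-w}}{z-w}\Big). \tag{4}
$$

### A.2 SPD Matrices

Write $p=gg^\top$ and $q=hh^\top$. Unit tangent vectors at these points are $gSg^\top$ and $hS'h^\top$, where $S,S'$ are symmetric with Frobenius norm one. Transport is $V\mapsto EVE^\top$ with $E=(qp^{-1})^{1/2}$.

Put $G=h^{-1}g$. Since $h^{-1}qp^{-1}h=(GG^\top)^{-1}$, the matrix $O=h^{-1}Eg=(GG^\top)^{-1/2}G$ is the orthogonal polar factor of $G$. Thus
$$
\big\langle\Gamma_p^q(gSg^\top),\ hS'h^\top\big\rangle=\operatorname{tr}(OSO^\top S'). \tag{5}
$$

### A.3 Kendall's Shape Space

Represent two shapes by unit vectors $z,w\in\mathbb C^{n+1}$ and tangent vectors by $u\perp z$ and $v\perp w$. Hermitian products are linear in the first argument. The distance is below the injectivity radius exactly when $c=\langle z,w\rangle\ne0$.

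Put $\omega=c/|c|$. The horizontal geodesic from $z$ ends at $\omega w$, where $v$ is represented by $\omega v$. Transport rotates the complex multiple of the velocity contained in $u$ and fixes the orthogonal component. It therefore sends $u$ to $u-\langle u,\omega w\rangle(z+\omega w)/(1+|c|)$. The Riemannian inner product of this vector with $\omega v$ is
$$
\operatorname{Re}\Big(\bar\omega\,\langle u,v\rangle-\frac{\bar\omega^2}{1+|c|}\,\langle u,w\rangle\langle z,v\rangle\Big). \tag{6}
$$

## B Proofs of the Basic Properties

**Proof of Proposition 3.3.** Let $\epsilon$ be one fair random sign, and set $X_i=\exp_{p_i}(\delta\epsilon u_i)$ with $\delta>0$ small. The mean of $X_i$ is $p_i$, and the correlation matrix is $M$.

Conversely, given $X_1,\dots,X_k$, write $\log_{\mu_i}X_i/\sigma_{X_i}=r_iu_i$ with $r_i\ge0$ and $\|u_i\|=1$. Then $\mathbb Er_i^2=1$. Let $M$ be the random transport matrix of the $u_i$, so that $R_{ij}=\mathbb E[r_ir_jM_{ij}]$. By (1) and Cauchy–Schwarz,
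$$
\|D_aRD_b\|_1\le\sup_M\gamma(M)\ \mathbb E\Big[\Big(\sum_ia_ir_i^2\Big)^{1/2}\Big(\sum_jb_jr_j^2\Big)^{1/2}\Big]\le\sup_M\gamma(M).\qquad\square
$$

We will use the following replication fact twice. Suppose $A$ has $k$ rows, $a$ is a probability vector, and $A'$ contains $\lceil ka_i\rceil$ copies of row $i$. Then
$$
A'\text{ has at most }2k\text{ rows},\qquad \|A'\|_1\ge\sqrt k\,\|D_aA\|_1, \tag{7}
$$
because $A'^*A'\succeq k\,A^*D_a^2A$.

**Proof of Proposition 3.5.** Put $\gamma=\gamma(R)$. After rescaling and adding orthogonal coordinates, an optimal factorization $R_{ij}=\langle x_i,y_j\rangle$ has $\|x_i\|^2=\|y_j\|^2=\gamma$. Inner products of unit vectors are exactly Pearson correlations, as one sees by pairing them with a standard Gaussian vector. So the distortion is $\gamma$. The bounds in item 1 follow from $R_{ii}=1$ and $|R_{ij}|\le1$.

Let $P$ and $N$ be the Gram matrices of $(x_i+y_i)/2$ and $(x_i-y_i)/2$. Symmetry gives $R=P-N$, and $N_{ii}=t:=(\gamma-1)/2$. If $t=0$, then $R=P$ is positive semidefinite. Conversely, a positive semidefinite $R$ is a Gram matrix of unit vectors, so $\gamma=1$. This proves item 1, and item 2 when $t=0$.

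If $t>0$, the choices $C=N/t$ and $\alpha=1/(1+t)$ work in item 2. For any admissible $\alpha$ and $C$, the triangle inequality gives $\alpha\gamma\le1+(1-\alpha)$. This proves optimality.

Finally, $k+2\operatorname{neg}(R)=\|R\|_1\le k\gamma$ by (1). Apply (7) to the rows and then to the columns, using optimal $a,b$ in (1). The result has trace norm at least $k\gamma$ and is a submatrix of a matrix $R'$ as in item 3. Hence $4k+2\operatorname{neg}(R')\ge k\gamma$. $\square$

## C Proof of Theorem 3.6

The upper bound combines the conformal centering of Hersch (1970) and Douady and Earle (1986) with one infinitesimal step of the stochastic localization of Eldan (2013).

**Lemma C.1.** Let $\sigma_s\in\mathbb S^d$ be finitely many distinct points with probability weights $w_s<1/2$. After a Möbius transformation, $\sum_sw_s\sigma_s=0$.

*Proof.* On the open unit ball consider
$$
\sum_sw_s\log\frac{1-\langle\xi,\sigma_s\rangle}{\sqrt{1-\|\xi\|^2}}.
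$$
Near the boundary, at most one numerator is small, and it is at least $1-\|\xi\|$. Since every $w_s<1/2$, the function tends to $+\infty$ there and has a minimum. Its terms are Busemann functions in the Klein model. Hyperbolic isometries act on the $\sigma_s$ by Möbius transformations and preserve these functions up to additive constants. Move the minimum to $0$, where the gradient is $-\sum_sw_s\sigma_s$. $\square$

**Proof of the upper bound.** Let $M$ have the form (3). By continuity we may assume that the points $x_1,\dots,x_k,y_1,\dots,y_k$ are distinct. List them as $\sigma_1,\dots,\sigma_{2k}$. For nonnegative weights $w=(a,b)\in\mathbb R^{2k}$ with total mass $|w|$, define
$$
f(w)=2\|D_aMD_b\|_1,\qquad H(w)=|w|\log|w|-\sum_sw_s\log w_s .
$$
Both functions are continuous and homogeneous of degree one. By (1), $\gamma(M)=\max_{|w|=1}f(w)$.

Fix $\kappa>1$. Let $m$ be the maximum of $f-\kappa H$ over probability vectors, attained at $w$. By homogeneity,
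$$
f(w')\le\kappa H(w')+m|w'|\qquad\text{for all }w'\ge0. \tag{8}
$$

*Step 1: some weight of $w$ is at least $1/2$.* Suppose not. By Lemma C.1 and Möbius invariance, we may assume $\sum_sw_s\sigma_s=0$ without changing $M$. For a standard Gaussian vector $g\in\mathbb R^{d+1}$ and small $\tau>0$, put
$$
w_s^g=w_s\exp\big(2\sqrt\tau\,\langle g,\sigma_s\rangle-2\tau\big).
$$
Gaussian integration gives
$$
\mathbb Ew^g_s=w_s,\qquad
\mathbb E\sqrt{w_s^gw_t^g}=\sqrt{w_sw_t}\,e^{-\tau\Delta(\sigma_s,\sigma_t)},\qquad
\mathbb E[w_s^g\log w_s^g]=w_s\log w_s+2\tau w_s .
$$
Write $\Delta_{ij}=\Delta(x_i,y_j)$. The vectors $u_i\wedge x_i$ and $v_j\wedge y_j$ have norm one, so (2) gives $\gamma(M\circ\Delta)\le2$. Decompose
$$
M_{ij}=M_{ij}e^{-\tau\Delta_{ij}}+\tau M_{ij}\Delta_{ij}+O(\tau^2).
$$
Convexity of the trace norm, together with $2\sqrt{|a||b|}\le1$, yields
$$
f(w)\le\mathbb Ef(w^g)+2\tau+O(\tau^2). \tag{9}
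$$

The mass $Z=|w^g|$ has mean one. Since $\log Z\le Z-1$,
$$
\mathbb E[Z\log Z]\le\operatorname{Var}Z=\sum_{s,t}w_sw_t\big(e^{4\tau\langle\sigma_s,\sigma_t\rangle}-1\big)=O(\tau^2),
$$
where centering removes the linear term. Hence $\mathbb EH(w^g)\le H(w)-2\tau+O(\tau^2)$. Combining this with (8) and (9), we obtain
$$
m=f(w)-\kappa H(w)\le m-2(\kappa-1)\tau+O(\tau^2).
$$
This is impossible for small $\tau$.

*Step 2: bounding $m$.* Write the large weight as $1-\eta$ with $\eta\le1/2$, and let $w'$ be $w$ with that weight replaced by zero. This deletes one row or column. Since $|M_{ij}|\le1$,
$$
f(w)\le f(w')+2\sqrt{\eta(1-\eta)} .
$$
Also, $H(w)-H(w')$ is the binary entropy of $\eta$, which is at least $2\eta\log2$ by concavity. Applying (8) to $w'$ gives
$$
m\le\eta m+2\sqrt{\eta(1-\eta)}-2\eta\log2 .
$$
With $r=\sqrt{\eta/(1-\eta)}$, this says $m\le2r-2r^2\log2\le1/(2\log2)$.

On probability vectors $H\le\log(2k)$. Using (8) and letting $\kappa\downarrow1$, we conclude that
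$$
\gamma(M)\le\log(2k)+\frac1{2\log2}<\log k+\frac32 .
$$
By Proposition 3.3 and Appendix A.1, this covers spheres and hyperbolic spaces.

The manifold $\mathcal P_2$ is the product of a line and a rescaled hyperbolic plane. Its transport matrices are $s_is_j+c_ic_jM_{ij}$, with $s_i^2+c_i^2=1$ and $M$ hyperbolic. Concatenating factorization vectors bounds their norm by $\max(1,\gamma(M))$. $\square$

**Proof of the lower bound.** Since $\mathbb S^2$ is totally geodesic in $\mathbb S^d$, we may take $d=2$. We may also assume $k\ge4$. Put $L=\lfloor\sqrt k/2\rfloor$, and let $Q$ be an $L\times L$ square of Gaussian integers.

In (4), use row points $z\in Q$ and column points $w+\delta$ with $w\in Q$ and $\delta>0$ small. Use each point twice, with directions $1$ and $\mathrm i$. After a dilation, the corresponding points $x_i,y_j$ of the sphere lie in a small cap, so the $4L^2$ means $x_i,-y_j$ contain no antipodal pair.

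As $\delta\to0$, the off-diagonal block of their transport matrix converges, up to row signs, to
$$
\begin{pmatrix}\operatorname{Re}\Omega&-\operatorname{Im}\Omega\\ \operatorname{Im}\Omega&\operatorname{Re}\Omega\end{pmatrix},
\qquad
\Omega_{zw}=\frac{\overline{z-w}}{z-w}\ \ (z\ne w),\quad\Omega_{zz}=1 .
$$
This matrix has size $2L^2$ and trace norm $2\|\Omega\|_1$. By (1), $\Lambda_k(\mathbb S^2)\ge\|\Omega\|_1/L^2$.

The Beurling transform, with kernel $-1/(\pi\zeta^2)$, is an isometry of $L^2(\mathbb C)$. Let $B$ be its matrix on the indicators of the unit squares centered at the points of $Q$. Then $B$ has operator norm at most one, and $B_{zw}=-1/(\pi\zeta^2)+O(|\zeta|^{-3})$ for $\zeta=z-w\ne0$. Each difference $\zeta$ with $|\zeta|\le L$ occurs for at least $L^2-2L|\zeta|$ pairs. Therefore
$$
\|\Omega\|_1\ge\Big|\sum_{z,w}\overline{\Omega_{zw}}B_{zw}\Big|
\ge\sum_{0<|\zeta|\le L}\frac{L^2-2L|\zeta|}{\pi|\zeta|^2}-O(L^2)
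=L^2\big(2\log L-O(1)\big).
$$
Since $2\log L=\log k-O(1)$, the proof is complete. $\square$

## D Lower Bounds in Theorems 3.9 and 3.10

**Proof of Lemma 3.7.** Constants depend only on $n$, and we may assume that $k$ is large. Let $K$ be the operator with kernel $\operatorname{sign}\langle x,y\rangle$ on $\mathbb S^n$ with its uniform probability measure.

By the Funk–Hecke formula, $K$ vanishes on harmonics of even degree. On harmonics of odd degree $l$, its eigenvalue has modulus proportional to $\Gamma(l/2)/\Gamma((l+n+1)/2)\asymp l^{-(n+1)/2}$ (Rubin, 1999). The multiplicities are of order $l^{n-1}$. Its singular values therefore satisfy $s_N(K)\ge cN^{-1/2-1/(2n)}$.

Partition the sphere into $k$ cells of diameter at most $\delta=Ck^{-1/n}$, and choose generic representatives $x_i$. Let $K'$ be the kernel obtained by replacing each argument by its representative. The kernels agree unless $|\langle x,y\rangle|\le2\delta$, so $\|K-K'\|_{\mathrm{HS}}^2\le C\delta$. Hence
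$$
s_N(K')\ge s_{2N}(K)-s_N(K-K')\ge N^{-1/2}\big(cN^{-1/(2n)}-Ck^{-1/(2n)}\big).
$$
Taking $N$ to be a small fixed fraction of $k$ gives $\|K'\|_1\ge Ns_N(K')\ge ck^{\theta_n}$. Finally, $\|K'\|_1=\|D_aAD_a\|_1$, where $A$ is the sign matrix and $a$ lists the measures of the cells. Apply (1). $\square$

Both lower bounds now follow from Lemma 3.7, Proposition 3.3 and the next lemma.

**Lemma D.1.** Let $n\ge2$, and let $x_i,y_j\in\mathbb R^{n+1}$ satisfy $\langle x_i,y_j\rangle\ne0$ for $i,j\le k$. Up to row and column signs, $(\operatorname{sign}\langle x_i,y_j\rangle)$ is a limit of off-diagonal blocks of $2k\times2k$ transport matrices on $\mathbb CP^n$. The same holds on $\mathcal P_{n+1}$.

*Proof.* Rotate so that the first coordinate of each $x_i$ and the second coordinate of each $y_j$ are nonzero. Apply $\operatorname{diag}(s,s^{-1},1,\dots,1)$ to the $x_i$ and its inverse to the $y_j$. This preserves the inner products $\langle x_i,y_j\rangle$. After normalizing and changing signs, we obtain unit vectors with $v_i\to e_1$ and $w_j\to e_2$ as $s\to\infty$. Choose unit vectors $v_i'\perp v_i$ and $w_j'\perp w_j$, all tending to $e_3$.

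On $\mathbb CP^n$, use the means $v_i,w_j$ with directions $v_i',w_j'$. For large $s$, no two means are orthogonal. Formula (6) gives $\operatorname{sign}\langle v_i,w_j\rangle+o(1)$, as required.

For $\mathcal P_{n+1}$, fix $s$ so large that all $\langle v_i',w_j'\rangle>0$. Let $g_i$ multiply $v_i$ by $t$ and $v_i'$ by $1/t$, and fix their orthogonal complement. Let $h_j$ multiply $w_j$ by $1/t$ and $w_j'$ by $t$, and fix their orthogonal complement. For $G=h_j^{-1}g_i$, as $t\to\infty$,
$$
t^{-2}G\to\langle v_i,w_j\rangle\,w_jv_i^\top,\qquad
t^{-2}G^{-\top}\to\langle v_i',w_j'\rangle\,w_j'v_i'^\top .
$$
The matrices $G$ and $G^{-\top}$ have the same polar factor $O$. Continuity of the square root in $G=O(G^\top G)^{1/2}$, and in the corresponding formula for $G^{-\top}$, gives
$$
Ov_i\to\operatorname{sign}\langle v_i,w_j\rangle\,w_j,\qquad Ov_i'\to w_j'.
$$
In (5), take $S=(v_iv_i'^\top+v_i'v_i^\top)/\sqrt2$ and $S'=(w_jw_j'^\top+w_j'w_j^\top)/\sqrt2$. The entry converges to $\operatorname{sign}\langle v_i,w_j\rangle$. $\square$

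## E Upper Bounds in Theorems 3.9 and 3.10

Fix $L$ so that all sets $\mathcal V$ under consideration lie in $\mathbb C^L$. Call a matrix *tame* if
$$
A_{ij}=\lambda_ih_j(1+\xi_i\cdot\eta_j),
$$
where $\lambda_i,h_j$ are nonzero complex numbers, and $\xi_i,\eta_j\in\mathbb C^L$ satisfy $\|\xi_i\|\le1$ and $\|\eta_j\|\le1/2$. The dot denotes the bilinear product. We first cut a matrix of type $\mathcal V$ into tame pieces and then sum over the pieces.

### E.1 Decomposition into Tame Blocks

The next lemma plays the role of the cuttings of Chazelle and Friedman (1990), with tameness in place of constant sign. Step 3 combines a maximal determinant with a high power. That device comes from work on norming sets (Bloom et al., 2012); see also Barvinok (2014).

**Lemma E.1.** Let $\mathcal V$ have dimension at most $n$, and let $A_{ij}=\ell_j(z_i)$ be a matrix of type $\mathcal V$ with no zero entry. Let $b$ be a probability vector on its columns, and let $m\ge2$.

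Then the rows can be partitioned into at most $C(m\log^2m)^n$ classes with the following property. For each class, the columns split into one set of weight at most $1/m$ and $L$ sets on which the submatrix is tame. The constant $C$ depends only on $\mathcal V$ and $L$.

*Proof.* *Step 1: a sample of forms.* Identify the space of linear forms with $\mathbb R^{2L}$. The Boolean combinations of $3L^2$ real quadratic inequalities form a family whose VC dimension is bounded in terms of $L$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), some $O(m\log m)$ columns meet every such set of $b$-weight greater than $1/m$. Add $L$ independent forms that vanish at no $z_i$. Call the resulting family $S$, and put $N=|S|=O(m\log m)$.

For an $L$-tuple $B=(\phi_1,\dots,\phi_L)$ from $S$ and a row point $z$, put
$$
p_B(z)=\frac{\det B}{\phi_1(z)\cdots\phi_L(z)},\qquad P(z)=\max_B|p_B(z)|>0 .
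$$
If $B$ is a basis, write any form as $\ell=\sum_\beta c_\beta(\ell)\phi_\beta$. Let $B[\beta,\ell]$ be $B$ with $\phi_\beta$ replaced by $\ell$. For $\ell\in S$, Cramer's rule gives
$$
\frac{c_\beta(\ell)\phi_\beta(z)}{\ell(z)}=\frac{p_{B[\beta,\ell]}(z)}{p_B(z)}. \tag{10}
$$
The left sides sum to one over $\beta$.

*Step 2: data attached to a row point $w$.* Choose $B$ with $|p_B(w)|=P(w)$. The *index* of a form $\ell$ is the first $\beta$ that maximizes $|c_\beta(\ell)\phi_\beta(w)|$. In particular, $\phi_\beta$ has index $\beta$.

Let $\kappa_{\alpha\beta}$ be the maximum of $|c_\alpha(\ell)/c_\beta(\ell)|$ over the forms $\ell\in S$ of index $\beta$, and let $\ell_{\alpha\beta}$ attain it. Take $\ell_{\beta\beta}=\phi_\beta$. Define
$$
G(z,w)=\prod_{\alpha,\beta=1}^L\frac{p_{B[\beta,\ell_{\alpha\beta}]}(z)}{P(z)} .
$$
There are $J=L^2$ factors, each of modulus at most one. At $z=w$, each has modulus at least $1/L$, by (10) and the definition of the index. Thus $|G(w,w)|\ge L^{-J}$.

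*Step 3: few centers suffice.* Put $T=\lceil\log N\rceil$. Each $p_B(z)\prod_{\ell\in S}\ell(z)$ is a homogeneous polynomial of degree $N-L$. Hence $G(\cdot,w)^T$ is a homogeneous polynomial of degree $TJ(N-L)$, multiplied by a function that does not depend on $w$. As functions on the row points, the $G(\cdot,w)^T$ therefore span a space of dimension $r\le C(TN)^n$.

Among these functions, choose a basis whose determinant in fixed coordinates has maximal modulus. Call the corresponding $r$ row points *centers*. By Cramer's rule, for each row point $z$ the function $G(\cdot,z)^T$ is a combination of the basis with coefficients of modulus at most one. Evaluating at $z$ gives
$$
L^{-JT}\le r\max_{w\text{ center}}|G(z,w)|^T .
$$
Our choice of $T$ makes $r^{1/T}$ bounded. Thus each $z$ can be assigned to a center $w$ with $|G(z,w)|\ge\delta$, where $\delta>0$ depends only on $\mathcal V$ and $L$.

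Every factor of $G(z,w)$ then has modulus at least $\delta$, including the factor $p_B(z)/P(z)$. Using the data of $w$, define $\xi_{\alpha\beta}(z)=\kappa_{\alpha\beta}\phi_\alpha(z)/\phi_\beta(z)$. Equation (10) gives
$$
|\ell(z)|\ge\delta\,|c_\beta(\ell)\phi_\beta(z)|\quad(\ell\in S,\ \beta\le L),
\qquad
|\xi_{\alpha\beta}(z)|=\frac{|p_{B[\alpha,\ell_{\alpha\beta}]}(z)|}{|p_{B[\beta,\ell_{\alpha\beta}]}(z)|}\le\frac1\delta . \tag{11}
$$

*Step 4: the classes.* By the second bound in (11), the rows assigned to one center can be split into a bounded number of classes on which each $\xi_{\alpha\beta}$ varies by at most $\delta/(2L)$. The total number of classes is $O((TN)^n)=O((m\log^2m)^n)$.

Fix a class and a point $z_0$ in it. Call a form $\ell$ of index $\beta$ *good* if
$$
|c_\alpha(\ell)|\le\kappa_{\alpha\beta}|c_\beta(\ell)|\ \text{ for all }\alpha,
\qquad
|\ell(z_0)|\ge\delta\,|c_\beta(\ell)\phi_\beta(z_0)| .
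$$
Every member of $S$ is good, by the definition of $\kappa_{\alpha\beta}$ and by (11). Goodness, including the determination of the index, is a Boolean combination of at most $3L^2$ quadratic inequalities. By Step 1, the columns that are not good have weight at most $1/m$.

Let $\ell$ be a good column of index $\beta$. Put $\eta_\alpha=c_\alpha(\ell)/(\kappa_{\alpha\beta}c_\beta(\ell))$, with $\eta_\alpha=0$ if $\kappa_{\alpha\beta}=0$. Then $|\eta_\alpha|\le1$, and $e=\sum_\alpha\eta_\alpha\xi_{\alpha\beta}(z_0)$ satisfies $|e|\ge\delta$. For $z$ in the class,
$$
\ell(z)=\phi_\beta(z)\;c_\beta(\ell)e\;\Big(1+\sum_\alpha\big(\xi_{\alpha\beta}(z)-\xi_{\alpha\beta}(z_0)\big)\frac{\eta_\alpha}{e}\Big).
$$
The two vectors in the sum have norms at most $\delta/(2\sqrt L)$ and $\sqrt L/\delta$. After rescaling them, we see that the good columns of index $\beta$ form a tame block. $\square$

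### E.2 Proof of Lemma 3.8

The recursion follows the multilevel partition trees of Matoušek (1992). Write $F(A)$ for the matrix in the statement. By perturbing the linear forms and using continuity, we may assume that no $A^t$ has a zero entry.

For $0\le u\le s$, let $\Phi_u(k)$ be the supremum of $\|F(A)D_b\|_1$ over all configurations such that:

- there are at most $k$ rows, and $b$ is a probability vector on finitely many columns;
- $A^1,\dots,A^u$ have their prescribed types and no zero entries;
- $A^{u+1},\dots,A^s$ are tame.

These conditions pass to submatrices. Since $F$ is bounded, $\Phi_u(k)\le k\sup|F|$. Put $\rho=\frac12+\theta_n+\varepsilon$. We prove by induction on $u$ that $\Phi_u(k)\le C_uk^\rho$.

*The case $u=0$.* First, any threshold matrix $(\mathbf 1[\alpha_i\le\beta_j])$ with at most $k$ rows has $\gamma=O(\log2k)$. Indeed, after sorting the rows, each column is a disjoint union of $O(\log2k)$ dyadic intervals, and each row lies in $O(\log2k)$ such intervals.

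Now let every $A^t$ be tame. By continuity, assume that there are no ties among the numbers $|\lambda_i^th_j^t|$ within a block. At each entry, call the coordinate with the largest such number the *leader* of its block.

Fix one of the finitely many choices of leaders. For every other coordinate $t$, let $x^t_{ij}$ be $|\lambda_i^th_j^t|$ divided by the corresponding number for its chosen leader. The contribution to $F(A)$ from entries with these leaders is
$$
\Psi(x_{ij},\pi_i,\pi_j')\prod_t\mathbf 1[x_{ij}^t\le1].
$$
Here $\pi_i$ lists the phases of the $\lambda_i^t$ and the vectors $\xi_i^t$, and $\pi_j'$ lists the corresponding column data. The function $\Psi$ is obtained from $F$ by dividing each block by the number $|\lambda_ih_j|$ of its leader.

The arguments of $\Psi$ range over a fixed compact set, on which each leading coordinate has modulus at least $1/2$. We may therefore take $\Psi$ to be a fixed smooth function of compact support. Expand it in a Fourier integral. The exponentials in $\pi_i$ and $\pi_j'$ only multiply rows and columns by phases. For each remaining exponential we use
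$$
e^{\mathrm i\nu x}\mathbf 1[x\le1]=e^{\mathrm i\nu}\mathbf 1[x\le1]-\mathrm i\nu\int_0^1e^{\mathrm i\nu\tau}\mathbf 1[x\le\tau]\,d\tau\qquad(x\ge0).
$$
Each $x^t_{ij}$ is a positive row factor times a positive column factor, so $\mathbf 1[x^t_{ij}\le\tau]$ is a threshold matrix. Submultiplicativity and the rapid decay of $\widehat\Psi$ give $\gamma(F(A))\le C\log^s(2k)$. By (1), $\Phi_0(k)\le C\sqrt k\log^s(2k)\le C_0k^\rho$.

*The inductive step.* Apply Lemma E.1 to $A^u$, and let $r=\lceil C(m\log^2m)^n\rceil$ be its bound on the number of classes. Subdivide to obtain at most $2r$ classes, each with at most $\lceil k/r\rceil$ rows. Summing trace norms over the tame and exceptional blocks gives
$$
\Phi_u(k)\le2rL\,\Phi_{u-1}(k)+2r\,m^{-1/2}\,\Phi_u(\lceil k/r\rceil).
$$
As $m\to\infty$,
$$
2r\,m^{-1/2}(2/r)^\rho=2^{1+\rho}\,r^{1/(2n)-\varepsilon}m^{-1/2}\longrightarrow0 .
$$
Fix $m$ so that this quantity is at most $1/2$ and $r\ge3$. For $k\ge r$ we have $\lceil k/r\rceil\le2k/r<k$. Induction on $k$ now gives $\Phi_u(k)\le C_uk^\rho$, provided $C_u\ge4rLC_{u-1}$ is large enough to cover $k<r$.

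Finally, repeating rows preserves types. By (7),
$$
\|D_aF(A)D_b\|_1\le\Phi_s(2k)/\sqrt k\le Ck^{\theta_n+\varepsilon}
$$
for all probability vectors $a,b$. Apply (1). $\square$

### E.3 Kendall's Shape Space

By Proposition 3.3, it suffices to treat a transport matrix, whose entries are given by (6). The matrices with entries $\langle u_i,u_j\rangle$ and
$$
\langle u_i,z_j\rangle\langle z_i,u_j\rangle=\langle u_i\otimes z_i,\ z_j\otimes u_j\rangle
$$
have $\gamma\le1$, and taking real parts does not increase $\gamma$. It remains to bound the matrices $(\bar\omega_{ij})$ and $(\bar\omega_{ij}^2/(1+|c_{ij}|))$.

Both $c_{ij}=\langle z_i,z_j\rangle$ and the all-ones matrix have type $\mathbb C^{n+1}\setminus\{0\}$, which has dimension at most $n$. Lemma 3.8 applies directly to $\bar\omega=\bar c/|c|$.

For the second matrix, use two blocks $\zeta_1$ and $(\zeta_2,\zeta_3)$, and write their normalizations as $\omega$ and $(x,y)$. Choose a smooth function $\chi$ on $\mathbb R$ with $\chi(t)=1/t$ for $t\ge1$, and put
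$$
F=\bar\omega^2\,y\,\chi\big(\operatorname{Re}(y+\bar\omega x)\big).
$$
At $(\zeta_1,\zeta_2,\zeta_3)=(c,c,1)$, the argument of $\chi$ is $(1+|c|)/\sqrt{1+|c|^2}\ge1$. Hence $F=\bar\omega^2/(1+|c|)$ there, and Lemma 3.8 completes the proof of Theorem 3.9. $\square$

### E.4 SPD Matrices

Write the means as $g_ig_i^\top$, and put $G_{ij}=g_j^{-1}g_i$. By the Cauchy–Binet formula, a fixed $a\times a$ minor of $G_{ij}$ is a linear form, depending on $j$, applied to a column of $\wedge^ag_i$. That column is a nonzero decomposable vector. It lies in the cone over a Grassmannian of dimension $a(d-a)\le\lfloor d^2/4\rfloor$. We apply Lemma 3.8 with one block for each $a=1,\dots,d$, consisting of all $a\times a$ minors.

We need the polar factor of an invertible matrix $G$ to be a smooth function of these normalized blocks. Let $\Delta_a$ be the Euclidean norm of the $a$-th block, with $\Delta_0=1$, and define
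$$
H=\sum_{a=1}^d\frac{\nabla_G(\Delta_a^2/2)}{\Delta_a\Delta_{a-1}} .
$$
Each entry of the $a$-th numerator is a signed sum of products of an $a$-minor and an $(a-1)$-minor. Thus $H$ is a fixed polynomial in the normalized blocks.

Write $G=U\operatorname{diag}(\sigma)V^\top$ with $\sigma_1\ge\dots\ge\sigma_d>0$. The function $\Delta_a^2$ is the $a$-th elementary symmetric polynomial in $\sigma_1^2,\dots,\sigma_d^2$. Hence each numerator has the form $UE_aV^\top$, with $E_a$ diagonal and nonnegative. Moreover,
$$
(E_a)_{aa}\ge\sigma_a(\sigma_1\cdots\sigma_{a-1})^2,
\qquad
\Delta_a\Delta_{a-1}\le2^d\sigma_a(\sigma_1\cdots\sigma_{a-1})^2 .
$$
It follows that $H=UEV^\top$ with $E$ diagonal and $E\succeq2^{-d}I$. So $H$ has the same polar factor $O=UV^\top$ as $G$, and $|\det H|\ge2^{-d^2}$.

The polar factor is smooth on invertible real matrices. Multiply it by a smooth function of $\det H$ that vanishes near $0$ and equals one for $|\det H|\ge2^{-d^2}$. For complex arguments, replace $H$ by its real part. This expresses each entry of $O$, and each product of two entries, as a function $F$ of the kind required in Lemma 3.8.

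By (5), a transport matrix is a sum of $d^4$ matrices of such products, each multiplied by row and column factors of modulus at most one. Lemma 3.8 with $n=\lfloor d^2/4\rfloor$, together with Proposition 3.3, completes the proof of Theorem 3.10. $\square$
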